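\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\tb}{\overline{\theta}}
\newcommand{\est}{\hat{\theta}_{\lambda}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}

\title{A one-dimensional proof of the sparsity inequality\\ for dependent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of the sparsity inequality of Alquier and
Doukhan \cite{AD} for $\ell_1$-penalized estimators with dependent observations.
We show that, with high probability, every point outside an explicit $\ell_1$ ball
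around the target is strictly worse than its radial projection onto that ball. One
difference quotient then gives both the estimation bound and the risk bound.
The proof uses no optimality conditions, no convex analysis and no limit. It
reaches the stated constant in the estimation bound, which is optimal, and
improves the one in the risk bound from $4$ to $3$.
\end{abstract}

\noindent{\bf AMS subject classifications:} Primary 62J07; secondary 62M10, 62G07.

\noindent{\bf Keywords:} Sparsity, dependent observations, penalization, LASSO,
restricted eigenvalue, radial projection.

\tableofcontents

\section{Introduction}

\subsection{Sparsity inequalities in high dimensional estimation}

When a model has more parameters than there are observations, estimation is
still possible if few of the parameters are non-zero. The usual tool is an
$\ell_1$ penalty, which gives the LASSO of Tibshirani \cite{Tib} in regression and
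the SPADES of Bunea {\it et al.} \cite{spades} in density estimation. Alquier and
Doukhan \cite[Theorem 2.1]{AD} cover both estimators with one inequality that
does not require independent observations. Our purpose is to simplify its proof.

Such inequalities are usually proved in one of two ways. The first starts from the
{\it basic inequality}: the penalized criterion is no larger at the estimator
than at the target. This is the method of Bickel {\it et al.} \cite{BRT}, followed
in \cite{AD}; see also B\"uhlmann and van de Geer \cite{BvdG}, and Lu \cite{Lu} for a
recent exposition. A variant shows that the criterion exceeds its value at the
target on a whole sphere, then extends this to the exterior by convexity; see
Negahban {\it et al.} \cite{NRWY} and Lecu\'e and Mendelson \cite[Theorem 3.2]{LM}.

The second way starts from the Karush--Kuhn--Tucker (KKT) conditions. It needs
more tools and gives better constants. We refer to Koltchinskii {\it et al.}
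\cite{KLT}, to Huang and Zhang \cite{HZ} for general convex losses, and to van de
Geer \cite[Section 1.3]{vdG14} for a concise account. In regression, the
estimation bound proved below is contained, with the same constant, in the work of
Sun and Zhang \cite[Section 3.1]{SZ}.

Here we compare an arbitrary point with its radial projection onto a fixed ball.
This only requires subtracting two values of the criterion, yet it gives the
same estimation bound as the KKT conditions. The closest earlier ideas are the
sphere arguments just mentioned, the use of an intermediate point between the
estimator and the target (van de Geer \cite{vdG08}, Fan {\it et al.} \cite{FLSZ}),
and the exclusion of stationary points through the sign of a radial derivative
(Mei {\it et al.} \cite{MBM}). Those arguments rely on the value at the target or on
first order conditions. We do not know of an earlier proof that replaces both
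by the comparison with the projection.

\subsection{\texorpdfstring{General setting and $\ell_1$-penalized estimator}{General setting and l1-penalized estimator}}

The setting is that of \cite{AD}. The observations $Z_1,\ldots,Z_n$ take values in
a space $\mathcal{Z}$ and have an arbitrary joint distribution $\mathbb{P}$. The
contrast $Q:\mathcal{Z}\times\mathbb{R}^p\to\mathbb{R}$ is quadratic in its second
argument. The risk
$$ R(\theta)=\frac1n\sum_{i=1}^n\mathbb{E}\,Q(Z_i,\theta) $$
is finite, and the target $\tb$ is a minimizer of $R$. We write
$$ S=\{j:\tb_j\neq0\},\qquad s=|S|=\|\tb\|_0 .$$
The estimator $\est$ is any minimizer over $\mathbb{R}^p$ of
$$ F(\theta)=\frac1n\sum_{i=1}^nQ(Z_i,\theta)+\lambda\|\theta\|_1 .$$

\subsection{Overview of the paper}

Section \ref{main} states the theorem and compares its proof with the earlier
ones. Section \ref{models} shows that a misprint in the assumption of \cite{AD} must
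be corrected, and that the estimation bound is sharp. Section \ref{appli}
specializes the theorem to regression and density estimation. The proofs are in
Section \ref{proofs}. That of the theorem comes first and depends on no other result.

\section{Main result}
\label{main}

\subsection{Assumptions and result}

We begin with the restricted eigenvalue condition of \cite{BRT}.
\medskip

\noindent{\bf Assumption} $\mathbf{A}(\kappa)$, $\kappa>0$. {\it The Hessian
$$ \M=\frac{\partial^2}{\partial\theta^2}\,\frac1n\sum_{i=1}^nQ(Z_i,\theta) $$
is non-random and, for all $v\in\mathbb{R}^p$ and $J\subset\{1,\ldots,p\}$ with $|J|\le s$,}
$$ \sum_{j\notin J}|v_j|\le3\sum_{j\in J}|v_j|
\quad\Longrightarrow\quad v'\M v\ge\kappa\sum_{j\in J}v_j^2 .$$

The dependence between the observations enters only through the averages of
$$ W_i^{(j)}=\frac12\,\frac{\partial Q(Z_i,\tb)}{\partial\theta_j},
\qquad 1\le i\le n,\quad 1\le j\le p .$$

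\begin{thm}
\label{thm}
Suppose that $\mathbf{A}(\kappa)$ holds and that, for some $\alpha\in[0,\frac12]$ and
some continuous decreasing function $\psi$,
\begin{equation}
\label{tail}
\mathbb{P}\left(\left|\frac1n\sum_{i=1}^nW_i^{(j)}\right|\ge n^{\alpha-\frac12}t\right)
\le\psi(t)\qquad\text{for all } j \text{ and all } t\ge0 .
\end{equation}
Let $0<\varepsilon<1$ and
$\lambda\ge\lambda^*:=4n^{\alpha-\frac12}\psi^{-1}(\varepsilon/p)$. Then, with
probability at least $1-\varepsilon$, the function $F$ has a minimizer, and every
minimizer $\est$ satisfies both
$$ R(\est)-R(\tb)\le\frac{3\lambda^2\|\tb\|_0}{\kappa}
\qquad\text{and}\qquad
\|\est-\tb\|_1\le\frac{2\lambda\|\tb\|_0}{\kappa}. $$
\end{thm}

As in \cite{AD}, it is understood that $\varepsilon/p$ is a value of $\psi$. Since
\eqref{tail} forces $\psi(0)\ge1$, we have $\lambda^*>0$. The proof is on
page \pageref{proofs}.

\begin{rmk}
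This is Theorem 2.1 of \cite{AD}, with $3$ in place of $4$ in the risk bound and
without the requirement that $\M$ have unit diagonal. The assumption is printed
there with $|J|<s$. This is a misprint for $|J|\le s$: the proof in \cite{AD}
applies it to $J=S$, and the theorem is false otherwise
(Proposition \ref{strict}). We also use it only for $J=S$.
\end{rmk}

\subsection{Remarks on the earlier proofs}

\begin{enumerate}
\item The basic inequality $F(\est)\le F(\tb)$ is too weak for Theorem \ref{thm}. By
Proposition \ref{sharp}, it cannot by itself give a constant below $4$ in the
estimation bound. The proof in \cite{AD} arrives at $2$ because it applies the
restricted eigenvalue condition to $\M/2$, which is a stronger assumption.
Corollary \ref{gram} treats that reading.

\item The simplest earlier route we know to the full statement is therefore the KKT
argument \cite{HZ,SZ,vdG14}. One first establishes an optimality condition at
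$\est$, from the subdifferential of the $\ell_1$ norm or from a directional derivative.
Pairing it with $v=\est-\tb$ leads to
\begin{equation}
\label{kkt}
v'\M v+\frac\lambda2\|v\|_1\le2\lambda\sum_{j\in S}|v_j| .
\end{equation}
One deduces that $v$ lies in the cone of $\mathbf{A}(\kappa)$, bounds the right-hand
side in terms of $v'\M v$, and extracts the two bounds from an inequality that has
this unknown quantity on both sides.

\item Our proof has no optimality condition to establish and no implicit
inequality to solve. It keeps the union bound and the triangle and Cauchy--Schwarz
inequalities, which all these proofs share. After them, the estimation bound
reduces to $(1-2a)^2\ge0$ for a single number $a\in[0,1]$. As the argument concerns
the function $F$ rather than its minimizer, it also shows that a minimizer exists.
This is not automatic when $\M$ is singular.

\item The earlier proofs are already short, so the gain lies mainly in the tools
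and the logical structure. The two approaches are related: \eqref{kkt} is the limit
$\tau\uparrow t$ of our inequality \eqref{slope} at a minimizer, and it yields the
smaller risk constant $9/8$ (see \cite[Theorem 1.3.1]{vdG14}). The theorem of
\cite{AD} does not need this limit.
\end{enumerate}

\section{\texorpdfstring{Models at the limits of Theorem \ref{thm}}{Models at the limits of Theorem 2.1}}
\label{models}

The next two results justify the remarks above. They play no part in the proof of
the theorem. In both, $\varepsilon=1/4$ and $\M$ has unit diagonal.

\begin{prop}
\label{strict}
If $|J|\le s$ is replaced by $|J|<s$ in $\mathbf{A}(\kappa)$, then for every $s\ge1$
there is a model satisfying the assumptions in which the estimation bound fails
with probability at least $1/2$.
\end{prop}

\begin{prop}
\label{sharp}
For every $c<2$ there is a model satisfying the assumptions of Theorem \ref{thm}
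in which, with probability at least $1/2$,
$$ \|\est-\tb\|_1>\frac{c\lambda s}{\kappa} $$
and some $\theta$ with $F(\theta)\le F(\tb)$ satisfies
$\|\theta-\tb\|_1>2c\lambda s/\kappa$.
\end{prop}

\section{Application to regression and density estimation}
\label{appli}

In the two examples of \cite{AD}, it is natural to put the assumption on a Gram
matrix $\Gamma$.
\begin{enumerate}
\item For the LASSO, $Z_i=(X_i,Y_i)$ with deterministic $X_i\in\mathbb{R}^p$,
$Q((x,y),\theta)=(y-x'\theta)^2$ and $\Gamma=\frac1n\sum_iX_iX_i'$.
\item For SPADES, $f_\theta=\sum_j\theta_j\varphi_j$ with square integrable
$\varphi_j$, $Q(z,\theta)=\int f_\theta^2-2f_\theta(z)$ and
$\Gamma_{jk}=\int\varphi_j\varphi_k$.
\end{enumerate}
In both cases $\Gamma=\M/2$.

\begin{cor}
\label{gram}
In Theorem \ref{thm}, suppose that the implication in $\mathbf{A}(\kappa)$ holds with
$\M/2$ in place of $\M$. Then, with probability at least $1-\varepsilon$,
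$$ R(\est)-R(\tb)\le\frac{3\lambda^2\|\tb\|_0}{2\kappa}
\qquad\text{and}\qquad
\|\est-\tb\|_1\le\frac{\lambda\|\tb\|_0}{\kappa}. $$
\end{cor}

\begin{proof}
The hypothesis is $\mathbf{A}(2\kappa)$.
\end{proof}

So the bounds stated in \cite[Theorem 2.1]{AD} follow under either normalization.

\section{Conclusion}

The sparsity inequality of \cite{AD} comes from a lower bound on the increments of
the criterion along each ray issued from the target. Measuring the increment from
distance $2\lambda s/\kappa$ locates the estimator. Measuring it from the target then
bounds the risk.

\section{Proofs}
\label{proofs}

\begin{proof}[Proof of Theorem \ref{thm}]
Put $g_j=\frac2n\sum_iW_i^{(j)}$. By \eqref{tail},
$\mathbb{P}(|g_j|\ge\lambda/2)\le\varepsilon/p$ for each $j$. So the event
$\{\max_j|g_j|\le\lambda/2\}$ has probability at least $1-\varepsilon$, and we work on
it. Since $Q$ is quadratic, $\M$ is non-random and $\tb$ minimizes $R$, we have for
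all $v$
$$ F(\tb+v)=\mathrm{const}+\tfrac12v'\M v+g'v+\lambda\|\tb+v\|_1,
\qquad R(\tb+v)-R(\tb)=\tfrac12v'\M v\ge0 .$$

Take any $u$ with $\|u\|_1=1$, and put $a=\sum_{j\in S}|u_j|$ and $q=u'\M u\ge0$. Let
$0\le\tau<t$. From $\tb+\tau u$ to $\tb+tu$, the absolute value of the $j$th
coordinate rises by exactly $(t-\tau)|u_j|$ if $j\notin S$, and falls by at most
that amount if $j\in S$. As $g'u\ge-\lambda/2$, this gives
\begin{equation}
\label{slope}
\frac{F(\tb+tu)-F(\tb+\tau u)}{t-\tau}
\ \ge\ \frac{t+\tau}{2}\,q-\frac\lambda2+\lambda(1-a)-\lambda a
\ =\ \frac{t+\tau}{2}\,q+\frac\lambda2(1-4a).
\end{equation}

Choose $\tau=r:=2\lambda s/\kappa$. If $a<1/4$, the right-hand side is positive. If
$a\ge1/4$, then $1-a\le3a$, so $\mathbf{A}(\kappa)$ and the Cauchy--Schwarz inequality give
$q\ge\kappa\sum_{j\in S}u_j^2\ge\kappa a^2/s>0$. The right-hand side is then strictly
larger than
$$ rq+\frac\lambda2(1-4a)\ \ge\ 2\lambda a^2+\frac\lambda2(1-4a)
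\ =\ \frac\lambda2(1-2a)^2\ \ge\ 0 .$$
Thus $F(\tb+tu)>F(\tb+ru)$ for all $t>r$ and all $u$. So the minimum of $F$ on the compact
ball $\{\|\theta-\tb\|_1\le r\}$ is global, and every minimizer lies in this ball.

Finally, if $\est\neq\tb$, write $\est=\tb+tu$ with $\|u\|_1=1$ and $0<t\le r$, and
choose $\tau=0$. The left-hand side of \eqref{slope} is at most $0$, so
$tq\le\lambda(4a-1)\le3\lambda$. Hence
\[ R(\est)-R(\tb)=\frac t2\cdot tq\le\frac r2\cdot3\lambda
=\frac{3\lambda^2s}{\kappa}. \qedhere \]
\end{proof}

\bigskip

The two propositions use the same family of models. Let $n=1$, let $Z_1$ be uniform on
$\{-1,1\}$, and let $\one=(1,\ldots,1)'$. Given $\tb$ and a positive semidefinite
matrix $\M$, put
$$ Q(z,\tb+v)=\tfrac12v'\M v-\tfrac z2\,\one'v .$$
Then $\tb$ minimizes $R$ and $|W_1^{(j)}|=1/4$. For any $\lambda>1$, condition
\eqref{tail} holds with $\alpha=0$ and
$\psi(t)=(\varepsilon/p)^{(4t-1)/(\lambda-1)}$, and this choice gives
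$\lambda^*=\lambda$. The function $F$ is convex and tends to infinity at infinity, so
it has a minimizer. We work on the event $\{Z_1=1\}$, of probability $1/2$.

\begin{proof}[Proof of Proposition \ref{strict}]
Take $p=4s-1$ and $\M=(pI-\one\one')/(p-1)$, whose kernel is spanned by $\one$. If
$|J|<s$, then $p-|J|>3|J|$, so the closed cone attached to $J$ meets this kernel
only at $0$. By compactness, the weakened assumption holds with some $\kappa>0$
depending only on $s$.

Let $\lambda=1+1/(8s)$, and let $\tb$ have $s$ coordinates equal to $-L<0$ and the
others equal to $0$. Then
$$ F(\tb+L\one)-F(\tb)=L\left[\lambda(2s-1)-\frac{4s-1}{2}\right]\le-\frac L4 .$$
On the other hand, $F(\tb+v)-F(\tb)\ge-(\frac12+\lambda)\|v\|_1\ge-2\|v\|_1$ for all
$v$. So $\|\est-\tb\|_1\ge L/8$, which exceeds $2\lambda s/\kappa$ for large $L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Take $p=2$, $\frac12<\rho<1$, $1<\lambda<\frac32$, $\kappa=1-\rho^2$ and
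$$ \M=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad
w=\M^{-1}\begin{pmatrix}\frac12+\lambda\\[2pt] \frac12-\lambda\end{pmatrix}
=\frac1\kappa\begin{pmatrix}\frac{1+\rho}2+\lambda(1-\rho)\\[2pt]
\frac{1+\rho}2-\lambda(1-\rho)\end{pmatrix}. $$
Both coordinates of $w$ are positive, so $\|w\|_1=(1+\rho)/\kappa$. Let
$\tb=(-2w_1,0)'$, so that $s=1$. Assumption $\mathbf{A}(\kappa)$ follows from
$v'\M v=\kappa v_1^2+(v_2-\rho v_1)^2$ and the symmetric identity.

On the region $\{v_1\le2w_1,\ v_2\ge0\}$ we have
$$ F(\tb+v)-F(\tb)=\tfrac12v'\M v-w'\M v .$$
This is minimal only at the interior point $v=w$, so $\est=\tb+w$ by convexity. It
vanishes at $v=2w$, so $F(\tb+2w)=F(\tb)$. It remains to choose $\rho$ and $\lambda$
close enough to $1$ that $1+\rho>c\lambda$.
\end{proof}

\end{document}
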